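# Rates of Strong Convergence for Tseng-Type Methods and Hilbert Structure in 2-Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Halpern–Tseng method for Lipschitz pseudomonotone variational inequalities can have a rate of norm convergence in a 2-uniformly convex and uniformly smooth Banach space. Suppose that the space is not isomorphic to a Hilbert space. We prove that for *every* such problem with a compact set of interior solutions, and *every* prescribed rate, the starting points achieving that rate form a meagre and Haar null set. The theorem also covers many constraint sets without interior. For box constraints in $L^p[0,1]$, $1<p<2$, a point is the unique solution of a problem with a rate on a nonmeagre set exactly when it is bang-bang. Without constraints, the obstruction needs no monotonicity and applies to all methods that add to the dual starting point a combination of earlier operator values, with prescribed bounds on the coefficients. We also find the sharp dependence on $d$ of the best linear rate of the unconstrained Tseng method with a small constant step in $\ell^p_d$.

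**Keywords:** pseudomonotone variational inequality, Tseng's method, Banach space, arbitrarily slow convergence, Haar null set

## 1 Introduction

Consider a real Banach space $E$ with dual $E^*$, a nonempty closed convex set $C\subseteq E$ and an operator $F:E\to E^*$. The variational inequality problem asks for $x^*\in C$ with

$$\langle Fx^*,y-x^*\rangle\ge 0,\qquad \forall y\in C. \tag{1.1}$$

We write $\Gamma$ for its solution set.

For monotone Lipschitz operators in Hilbert spaces, the classical algorithms are the extragradient method of Korpelevich [13] and the one-projection method of Tseng [19]. Shehu [18] carried the latter over to 2-uniformly convex spaces, using the duality mapping $J$ and the generalized projection $\Pi_C$:

$$\begin{cases} y_n=\Pi_CJ^{-1}(Jx_n-\tau Fx_n),\\ x_{n+1}=J^{-1}\big(Jy_n+\tau(Fx_n-Fy_n)\big).\end{cases} \tag{1.2}$$

In 2023, Chang, Liu and Yan [5] combined (1.2) with self-adaptive steps $\tau_n$ and the anchoring of Halpern [10]:

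$$\begin{cases} y_n=\Pi_CJ^{-1}(Jx_n-\tau_n Fx_n),\\ z_n=J^{-1}\big(Jy_n+\tau_n(Fx_n-Fy_n)\big),\\ x_{n+1}=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jz_n\big).\end{cases} \tag{1.3}$$

Their theorem asserts that $x_n\to\Pi_\Gamma x_1$ when $E$ is 2-uniformly convex and uniformly smooth and $F$ is Lipschitz and pseudomonotone. (The last inequality in their (3.15) uses monotonicity. Nothing below depends on their theorem.)

The next question is how fast such a method can converge in norm. In Banach spaces there are bounds for the gap function [7] and for successive differences [12], and there is a rate under strong monotonicity [18]. One would like to know which further assumptions on $F$ give a norm rate in spaces such as $L^p$, $1<p<2$.

We show that, for a large class of constraints, no assumption does. Call a space *Hilbertian* if it is isomorphic to a Hilbert space, and let $E$ be 2-uniformly convex and uniformly smooth.

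1. Let $F$ be Lipschitz and pseudomonotone and let $\Gamma$ be nonempty and compact. Suppose that $\Gamma+D\subseteq C$ for a non-Hilbertian set $D$ (Definition 2.5), for example a ball of a non-Hilbertian subspace. For every positive sequence $r_n\to0$, the points $x_1$ for which (1.3) satisfies $\|x_n-\Pi_\Gamma x_1\|=O(r_n)$ form a meagre and Haar null set (Theorem 3.8).
2. If $C=E$ is not Hilbertian, no monotonicity is needed. For any Lipschitz $F$, a large class of methods approaches any compact set arbitrarily slowly from generic starting points, however their bounded steps are chosen (Theorem 3.9).
3. For a unique interior solution, for equations whose solution set is a subspace, and for a unique solution in a box of $L^p[0,1]$, we determine exactly when some problem has a rate (Theorem 3.11).
4. For $C=E=\ell^p_d$, $1<p<2$, and a small constant step, the best convergence factor of (1.2) over all Lipschitz operators, from almost every starting point, is $\exp(-\Theta(d^{1-2/p}))$ (Theorem 3.12).

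The closest earlier results are of two kinds. Arbitrarily slow convergence is well understood for linear iterations [3, 8], where it depends on the operator. Here the geometry forces it for every Lipschitz operator. Secondly, Hilbertian spaces are characterized by Kwapień's theorem [14], by the validity of Stampacchia's theorem [21], and by the existence of a strongly convex function with Lipschitz derivative [4]. We assume no potential and no coercivity, only a bound on the orbits of an algorithm.

The main difficulty is that the iterates are in general only uniformly continuous functions of $x_1$ and the steps. Lemma 3.6 deals with this. Its proof adapts Enflo's averaging over cubes [9] and the smoothing and approximation idea of Mendel and Naor [15], and it uses Pisier's martingale inequality [17].

## 2 Preliminaries

In this section $E$ is 2-uniformly convex and uniformly smooth. Both properties pass to closed subspaces and quotients. The normalized duality mapping $J:E\to E^*$ is a homogeneous bijection, uniformly continuous on bounded sets. Put $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$, and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ on $C$. Direct expansion gives

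$$\begin{aligned}\phi(x,y)&=\phi(x,z)+\phi(z,y)+2\langle Jz-Jy,x-z\rangle,\\ \phi(x,y)+\phi(y,x)&=2\langle Jx-Jy,x-y\rangle.\end{aligned} \tag{2.1}$$

**Lemma 2.1** [1, 2, 20] There are constants $\mu\ge1$ and $k>0$ such that, for all $x,y\in E$ and $\xi,\eta\in E^*$:

(a) $\|x-y\|^2\le\mu\,\phi(x,y)$;

(b) $\|\xi+\eta\|^2\le\|\xi\|^2+2\langle\eta,J^{-1}\xi\rangle+2k^2\|\eta\|^2$;

(c) $y=\Pi_CJ^{-1}\xi$ if and only if $y\in C$ and $\langle\xi-Jy,w-y\rangle\le0$ for all $w\in C$.

In $L^p$ and $\ell^p$, $1<p\le2$, one may take $\mu=2k^2=1/(p-1)$.

It follows that

$$\langle Jx-Jy,x-y\rangle\ge\|x-y\|^2/\mu, \tag{2.2}$$

and hence that $J^{-1}$ and $\Pi_CJ^{-1}$ are $\mu$-Lipschitz.

A *rate* is a sequence of positive numbers tending to $0$. Let $\omega(t)=\sup\{\|Jx-Jy\|:\|y\|\le1,\ \|x-y\|\le t\}$. If $\{r_n\}$ is a rate, so is $\hat r_n=\omega(\sqrt{r_n})^{1/2}$. By homogeneity, for each bounded set $B$ and all large $n$,

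$$y\in B,\quad \|x-y\|\le\sqrt{r_n}\quad\Longrightarrow\quad\|Jx-Jy\|\le\hat r_n. \tag{2.3}$$

We write $\mathbb E$ for expectation and $\mathbb P$ for probability.

**Lemma 2.2** (cf. [17]) If $U$ is a finitely valued random vector in $E$ and $V$ is a conditional expectation of $U$, then

$$\mathbb E\|U-V\|^2\le\mu\big(\mathbb E\|U\|^2-\mathbb E\|V\|^2\big).$$

If $U_1,\dots,U_M$ are independent, finitely valued and centered, then $\sum_j\mathbb E\|U_j\|^2\le\mu\,\mathbb E\|\sum_jU_j\|^2$.

**Proof:** Take expectations in Lemma 2.1(a) and use $\mathbb E\langle JV,U\rangle=\mathbb E\|V\|^2$. For the second claim, apply the first to consecutive partial sums and add. ∎

Let $\varepsilon_i$ denote independent uniform signs. A space has *type 2* if $\mathbb E\|\sum\varepsilon_iv_i\|^2\le \mathrm{const}\cdot\sum\|v_i\|^2$ for all finite families $\{v_i\}$. It has *cotype 2* if the reverse inequality holds with some positive constant. By Lemma 2.2, $E$ has cotype 2.

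**Lemma 2.3** [14] A Banach space of type 2 and cotype 2 is Hilbertian.

**Definition 2.4** [6, 11] A subset of $E$ is *Haar null* if it lies in a Borel set $A$ for which there is a random vector $W$, with values in a compact set, such that $\mathbb P(x+W\in A)=0$ for every $x\in E$.

A Haar null set has empty interior, because finitely many translates of any ball cover the range of $W$.

**Definition 2.5** A set $D\subseteq E$ is *non-Hilbertian* if there are $0<c\le R$ such that $\|z\|\le R$ on $D$ and the following holds. For every $s>0$ there is a sum $X=X_1+\dots+X_N$ of independent, finitely valued random vectors with

$$\|\mathbb EX\|\le s,\qquad \sum_i\mathbb E\|X_i\|^2\le s^2,\qquad \mathbb E\|X\|^2\le R^2,\qquad \mathbb P(X\in D,\ \|X\|\ge c)\ge1-s.$$

We call such an $X$ an *$s$-test vector* for $D$.

**Lemma 2.6** Let $1<p<2$. The following sets are non-Hilbertian:

(a) the closed ball of radius $R>0$ about $0$ in a non-Hilbertian closed subspace $Z$ of $E$;

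(b) $\{z:|z|\le h\}$ in $L^p[0,1]$, where $0\le h\in L^p$ and $h\neq0$;

(c) $\{z:z\ge0,\ \|z\|\le1\}$ in $L^p[0,1]$ or $\ell^p$.

**Proof:** (a) By Lemma 2.3, $Z$ does not have type 2. So there are sums $X=\sum\varepsilon_iv_i$ in $Z$ with $\mathbb E\|X\|^2=R^2/4$ and $\sum\|v_i\|^2\to0$. The Poincaré inequality on the discrete cube [16] gives $\operatorname{Var}\|X\|\le\sum\|v_i\|^2$. Hence $\|X\|\to R/2$ in probability, and we take $c=R/4$.

(b) Split $[0,1]$ into sets $A_1,\dots,A_N$ on which $h^p$ has equal integrals, and let $X_i=\varepsilon_ih1_{A_i}$. Then $|X|=h$, $\mathbb EX=0$ and $\sum\|X_i\|^2=N^{1-2/p}\|h\|^2\to0$.

(c) Take $N^2$ disjointly supported nonnegative unit vectors $e_{ij}$, $1\le i,j\le N$. Let $X_i$ be uniformly distributed on $\{N^{-1/p}e_{ij}:j\le N\}$. Then $X\ge0$, $\|X\|=1$, $\|\mathbb EX\|=N^{1/p-1}\to0$ and $\sum\|X_i\|^2=N^{1-2/p}\to0$. ∎

## 3 Main Results

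We work in the setting of [5].

**Assumption 3.1** $E$ is 2-uniformly convex and uniformly smooth, $\mu$ and $k$ are as in Lemma 2.1, and $C\subseteq E$ is nonempty, closed and convex.

**Assumption 3.2** $F:E\to E^*$ is $L$-Lipschitz, and it is pseudomonotone on $C$: for $x,y\in C$, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

**Assumption 3.3** $\Gamma\ne\emptyset$.

The following algorithm is that of [5]. We omit its stopping test, so that it always produces an infinite sequence.

**Algorithm 3.4** Fix $\lambda_1>0$, $\theta\in(0,1)$, $0<m<\sqrt{2\mu}/(2\theta)$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Choose $x_1\in E$.

**Step 1** With $\tau_n=m/\lambda_n$, compute $y_n=\Pi_CJ^{-1}(Jx_n-\tau_nFx_n)$.

**Step 2** Compute $z_n=J^{-1}(Jy_n+\tau_n(Fx_n-Fy_n))$. If $x_n=y_n$, put $\lambda_{n+1}=\lambda_n$. Otherwise put

$$\lambda_{n+1}=\max\Big\{\frac{2\mu k\|Fx_n-Fy_n\|}{\theta\|x_n-y_n\|},\ \lambda_n\Big\}.$$

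**Step 3** Compute $x_{n+1}=J^{-1}(\alpha_nJx_1+(1-\alpha_n)Jz_n)$, increase $n$ by one and return to Step 1.

We use the notation

$$\nu_n=Jx_n-\tau_nFx_n-Jy_n,\qquad \beta_{i,n}=\prod_{l=i}^n(1-\alpha_l),\qquad\beta_{n+1,n}=1.$$

By Lemma 2.1(c),

$$\langle\nu_n,w-y_n\rangle\le0,\qquad\forall w\in C. \tag{3.1}$$

Since $Jz_n=Jx_n-\tau_nFy_n-\nu_n$, induction gives

$$Jx_1-Jx_{n+1}=\sum_{i=1}^n\beta_{i,n}(\tau_iFy_i+\nu_i). \tag{3.2}$$

The first lemma contains the basic estimates of [5], with the normal vectors $\nu_n$ retained.

**Lemma 3.5** Let Assumptions 3.1–3.3 hold, let $x^*\in\Gamma$, and put $\phi_n=\phi(x^*,x_n)$. Then

$$\begin{aligned}\phi(x^*,z_n)\le{}&\phi_n-\phi(y_n,x_n)+2k^2\tau_n^2\|Fx_n-Fy_n\|^2\\&-2\tau_n\langle Fy_n,y_n-x^*\rangle-2\langle\nu_n,y_n-x^*\rangle,\end{aligned} \tag{3.3}$$

where both pairings are nonnegative, and

$$\phi_{n+1}\le(1-\alpha_n)\phi(x^*,z_n)+2\alpha_n\langle Jx_1-Jx^*,x_{n+1}-x^*\rangle. \tag{3.4}$$

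Moreover, $\tau_*\le\tau_n\le\tau_1$ for some $\tau_*>0$ independent of $x_1$, the sequence $\{x_n\}$ is bounded, and

$$e_n:=\max\{0,\ 2k^2\tau_n^2\|Fx_n-Fy_n\|^2-\tfrac12\phi(y_n,x_n)\}$$

vanishes for all large $n$.

**Proof:** By Lemma 2.1(b),

$$\phi(x^*,z_n)\le\phi(x^*,y_n)+2\tau_n\langle Fx_n-Fy_n,y_n-x^*\rangle+2k^2\tau_n^2\|Fx_n-Fy_n\|^2.$$

By (2.1), $\phi(x^*,y_n)=\phi_n-\phi(y_n,x_n)-2\langle\tau_nFx_n+\nu_n,y_n-x^*\rangle$. This proves (3.3), for any positive step $\tau_n$. The signs of the pairings follow from pseudomonotonicity and (3.1).

The function $V(\xi)=\phi(x^*,J^{-1}\xi)$ is convex, with gradient $2(J^{-1}\xi-x^*)$. Therefore

$$V(Jx_{n+1})-2\alpha_n\langle Jx_1-Jx^*,x_{n+1}-x^*\rangle\le V\big(\alpha_nJx^*+(1-\alpha_n)Jz_n\big)\le(1-\alpha_n)V(Jz_n),$$

which is (3.4).

The sequence $\{\lambda_n\}$ is nondecreasing and bounded by $\max\{\lambda_1,2\mu kL/\theta\}$. This gives $\tau_*$ and shows that $\lambda_{n+1}/\lambda_n\to1$. Step 2 and Lemma 2.1(a) yield

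$$2k^2\tau_n^2\|Fx_n-Fy_n\|^2\le\frac{m^2\theta^2}{2\mu}\Big(\frac{\lambda_{n+1}}{\lambda_n}\Big)^2\phi(y_n,x_n).$$

As $m^2\theta^2/(2\mu)<1/4$, we have $e_n=0$ for large $n$. Finally, convexity of $V$ gives

$$\phi_{n+1}\le\alpha_n\phi_1+(1-\alpha_n)\phi(x^*,z_n). \tag{3.5}$$

Thus $\phi_{n+1}\le\max\{\phi_1,\phi_n\}$ for large $n$, and $\{x_n\}$ is bounded. ∎

In the next two lemmas, $E_0$ is a second 2-uniformly convex and uniformly smooth space, with duality mapping $J_0$, and $\mu$ is a constant valid for both spaces. We fix a non-Hilbertian set $D\subseteq E_0$, with constants $c,R$, and an arbitrary Lipschitz map $F:E\to E_0^*$. In all applications but one, $E_0=E$.

The first of these lemmas says that $F$ is almost orthogonal to a test vector, even after that vector has been processed by a uniformly continuous map.

**Lemma 3.6** Let $\mathcal U$ be a uniformly bounded, uniformly equicontinuous family of maps from $\{z\in E_0:\|z\|\le R\}$ into $E$, and let $\epsilon\in(0,1)$. If $s$ is small enough, then every $s$-test vector $X$ for $D$ satisfies

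$$\mathbb P\big(X\in D,\ |\langle F\Psi(X),X\rangle|>\epsilon\big)\le\epsilon,\qquad\forall\Psi\in\mathcal U.$$

**Proof:** Let $\pi$ be the radial retraction of $E_0$ onto the ball of radius $R$, which is 2-Lipschitz. Replacing $\Psi$ by $\Psi\circ\pi$, we may assume that the maps are defined on $E_0$, with a common bound $B$ and a common modulus of continuity $w$.

Let $\chi(t)=\max\{-1,\min\{1,t\}\}$ and

$$H(y,x)=\chi(\langle Fy,\pi x\rangle)\,Fy,\qquad \|y\|\le B,\ x\in E_0.$$

There is a constant $\Lambda$ such that $\|H\|\le\Lambda$ and $H$ is $\Lambda$-Lipschitz in each variable. Fix $\Psi\in\mathcal U$ and an $s$-test vector $X=X_1+\dots+X_N$, and put $Y=\Psi(X)$. On $\{X\in D\}$ we have $\langle H(Y,X),X\rangle=t\chi(t)$ with $t=\langle FY,X\rangle$. Using the Cauchy–Schwarz inequality on the complementary event, we get

$$\epsilon^2\,\mathbb P\big(X\in D,\ |\langle FY,X\rangle|>\epsilon\big)\le\mathbb E\langle H(Y,X),X\rangle+\Lambda R\sqrt s. \tag{3.6}$$

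We bound the expectation in two steps.

*Smoothing.* Fix an integer $M\ge2$ and let $(X_i')$ be an independent copy of $(X_i)$. For $S\subseteq\{1,\dots,N\}$ put

$$Y_S=\mathbb E[Y\mid X_i,\ i\in S],\qquad \tilde X_S=\sum_{i\in S}X_i+\sum_{i\notin S}X_i'.$$

We claim that some $S$ satisfies both

$$\sum_{i}\mathbb E\|Y_S-Y_{S\setminus\{i\}}\|^2\le3\mu B^2M,\qquad \mathbb E\|X-\tilde X_S\|^2\le\frac{12\mu R^2}{M}. \tag{3.7}$$

Let $g(S)=\mathbb E\|Y_S\|^2\in[0,B^2]$. Write $\mathbb E_a$ for the average over a random set $S$ that contains each index independently with probability $a$, and put $h(a)=\mathbb E_ag(S)$. Differentiating this polynomial (the Margulis–Russo formula [16]) and applying Lemma 2.2, we obtain

$$h'(a)=\sum_i\mathbb E_a\big[g(S\cup\{i\})-g(S\setminus\{i\})\big]\ge\frac1\mu\,\mathbb E_a\sum_i\mathbb E\|Y_S-Y_{S\setminus\{i\}}\|^2.$$

By the mean value theorem, we can fix $a\in(1-1/M,1)$ with $h'(a)\le B^2M$.

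Next assign the indices independently to classes $I_0,\dots,I_M$, giving each of $I_1,\dots,I_M$ probability $1-a$. Each of these $M$ classes has the law of the complement of $S$. Given the classes, the vectors $U_j=\sum_{i\in I_j}(X_i-X_i')$ are independent and centered. Lemma 2.2 gives

$$\sum_j\mathbb E\|U_j\|^2\le\mu\,\mathbb E\Big\|\sum_i(X_i-X_i')\Big\|^2\le4\mu R^2.$$

Hence $\mathbb E_a\mathbb E\|X-\tilde X_S\|^2\le4\mu R^2/M$. By Markov's inequality, each bound in (3.7) fails with probability at most $1/3$. This proves the claim.

Fix such a set $S$. Since $Y_S=\mathbb E[\Psi(\tilde X_S)\mid X_1,\dots,X_N]$, the inequalities of Jensen and Markov give

$$\mathbb E\|Y-Y_S\|^2\le\mathbb E\|\Psi(X)-\Psi(\tilde X_S)\|^2\le w(M^{-1/4})^2+48\mu B^2R^2M^{-1/2}=:\eta_M^2. \tag{3.8}$$

*Averaging.* Put $G=H(Y_S,X)$ and $G_i=H(Y_{S\setminus\{i\}},X-X_i)$. The vector $G_i$ is independent of $X_i$, so

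$$\mathbb E\langle G,X\rangle=\langle\mathbb EG,\mathbb EX\rangle+\sum_i\mathbb E\langle G-G_i,X_i-\mathbb EX_i\rangle.$$

Here $\|G-G_i\|\le\Lambda(\|Y_S-Y_{S\setminus\{i\}}\|+\|X_i\|)$ and $\sum_i\mathbb E\|X_i-\mathbb EX_i\|^2\le4s^2$. From the Cauchy–Schwarz inequality, (3.7) and (3.8), we obtain

$$\mathbb E\langle H(Y,X),X\rangle\le\Lambda R\eta_M+\Lambda s+2\Lambda s\big(B\sqrt{3\mu M}+s\big).$$

The right side does not depend on $\Psi$ or $N$, and $\eta_M\to0$. Choose first $M$ large and then $s$ small, and apply (3.6). ∎

Let $T$ be a compact metric space. We call $\Psi:E_0\times T\to E$ *regular* if it is bounded and uniformly continuous on $B\times T$ for every bounded $B\subseteq E_0$. An *$F$-combination* on $E_0\times T$ is a finite sum of maps $\gamma(t)F\Psi(x,t)$, with $\gamma:T\to\mathbb R$ continuous and $\Psi$ regular.

**Lemma 3.7** Let $K\subseteq E_0^*$ be nonempty and compact. For each $n$, let $T_n$ be a compact metric space and $\Phi_n$ an $F$-combination on $E_0\times T_n$. Define

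$$d_n(x)=\inf_{t\in T_n,\ \zeta\in K}\ \sup_{z\in D}\ \langle J_0x-\zeta-\Phi_n(x,t),z\rangle.$$

Then, for every rate $\{\rho_n\}$:

(a) $\{x:d_n(x)\le\rho_n\text{ for infinitely many }n\}$ is Haar null;

(b) $\{x:d_n(x)\le\rho_n\text{ for all large }n\}$ is meagre.

**Proof:** The functions $d_n$ are continuous, so both sets are Borel. Put $\epsilon_j=2^{-j}c^2/(2\mu)$, and choose $n_1<n_2<\cdots$ with $\rho_n<\epsilon_j$ for $n\ge n_j$.

We claim that for each $j$ there is a test vector $X$ with the following property. For every $u\in E_0$ with $\|u\|\le j$, with probability at least $1-2^{-j}$,

$$X\in D,\qquad\|X\|\ge c,\qquad|\langle J_0u-\zeta-\Phi_n(u+2^{-j}X,t),X\rangle|\le\epsilon_j \tag{3.9}$$

simultaneously for all $n_j\le n<n_{j+1}$, $t\in T_n$ and $\zeta\in K$.

By uniform continuity, it suffices to obtain the bound $\epsilon_j/2$ on finite nets in $T_n$ and $K$. These nets can be chosen independently of $u$ and $X$. Fix one of the finitely many resulting triples $(n,t,\zeta)$. An $s$-test vector satisfies

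$$\mathbb E\langle J_0u-\zeta,X\rangle^2\le2s^2\|J_0u-\zeta\|^2.$$

To each term $\gamma F\Psi$ of $\Phi_n$ we apply Lemma 3.6, with the family $\{z\mapsto\Psi(u+2^{-j}z,t):\|u\|\le j\}$. For small $s$, Chebyshev's inequality and a union bound prove the claim.

Let $W_j$ be this test vector, replaced by $0$ whenever it is not in $D$. Take the $W_j$ independent and put $W=\sum_j2^{-j}W_j$. Each $W_j$ is finitely valued and bounded by $R$, so $W$ takes values in a compact set.

Fix $x\in E_0$. The vector $u_j=x+W-2^{-j}W_j$ is independent of $W_j$, and $\|u_j\|\le\|x\|+R$. By Fubini's theorem and the Borel–Cantelli lemma, almost surely (3.9) holds with $(u,X)=(u_j,W_j)$ for all large $j$. For such $j$, (2.2) gives

$$\langle J_0(x+W)-J_0u_j,W_j\rangle\ge2^{-j}c^2/\mu=2\epsilon_j.$$

Taking $z=W_j$ in the definition of $d_n$, we get $d_n(x+W)\ge\epsilon_j>\rho_n$ for $n_j\le n<n_{j+1}$. This proves (a).

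The set in (b) is the union over $N$ of the closed sets $\{x:d_n(x)\le\rho_n\ \forall n\ge N\}$. By (a), each has empty interior. ∎

**Theorem 3.8** Let Assumptions 3.1–3.3 hold. Suppose that $\Gamma$ is compact and that $\Gamma+D\subseteq C$ for some non-Hilbertian set $D$. Then, for every rate $\{r_n\}$, the set of $x_1\in E$ for which Algorithm 3.4 satisfies

$$\|x_n-x^*\|=O(r_n)\quad\text{for some }x^*\in\Gamma \tag{3.10}$$

is meagre and Haar null. The constant in (3.10) may depend on $x_1$. In particular, the conclusion holds if $E$ is not Hilbertian and $\Gamma$ is a compact subset of the interior of $C$.

**Proof:** Let $T_n=[0,\tau_1]^n$. For $t\in T_n$ and $i\le n$, let $y_i(x,t)$ be the point $y_i$ produced by (1.3) from $x_1=x$ with steps $t_1,\dots,t_n$. The maps $F$, $J^{-1}$ and $\Pi_CJ^{-1}$ are Lipschitz, and $J$ is bounded and uniformly continuous on bounded sets. By induction, each $y_i(\cdot,\cdot)$ is regular. Thus

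$$\Phi_n(x,t)=\sum_{i=1}^n\beta_{i,n}t_iFy_i(x,t) \tag{3.11}$$

is an $F$-combination. Define $d_n$ as in Lemma 3.7, with $E_0=E$ and $K=J\Gamma$.

Suppose that $x_1$ and $x^*$ satisfy (3.10), and put $b_i=\langle\nu_i,y_i-x^*\rangle\ge0$. By (3.3) and (3.4),

$$\phi_{i+1}+2(1-\alpha_i)b_i\le(1-\alpha_i)(\phi_i+e_i)+2\alpha_i\|Jx_1-Jx^*\|\,\|x_{i+1}-x^*\|.$$

Multiplying by $\beta_{i+1,n}$ and summing over $i\le n$, we obtain

$$2\sum_{i=1}^n\beta_{i,n}b_i\le\beta_{1,n}\phi_1+\sum_{i=1}^n\beta_{i,n}e_i+2\|Jx_1-Jx^*\|\sum_{i=1}^n\alpha_i\beta_{i+1,n}\|x_{i+1}-x^*\|.$$

Only finitely many $e_i$ are nonzero, so the middle term on the right is $O(\beta_{1,n})$. Hence

$$\sum_{i=1}^n\beta_{i,n}b_i=O(\sigma_n),\qquad\sigma_n:=\beta_{1,n}+\sum_{i=1}^n\alpha_i\beta_{i+1,n}r_{i+1}. \tag{3.12}$$

We have $\sum_{i\le n}\alpha_i\beta_{i+1,n}=1-\beta_{1,n}$, and $\beta_{i,n}\to0$ for each fixed $i$. So $\{\sigma_n\}$ is a rate, and it does not depend on $x_1$.

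For $z\in D$ we have $x^*+z\in C$, so (3.1) gives $\langle\nu_i,z\rangle\le b_i$. Take $t=(\tau_1,\dots,\tau_n)$, the steps actually used. By (3.2),

$$\langle Jx_1-Jx^*-\Phi_n(x_1,t),z\rangle\le R\|Jx_{n+1}-Jx^*\|+\sum_{i=1}^n\beta_{i,n}b_i.$$

Together with (2.3) and (3.12), this shows that

$$d_n(x_1)\le R\hat r_{n+1}+\sqrt{\sigma_n}\qquad\text{for all large }n.$$

The right side is a rate independent of $x_1$, so Lemma 3.7 proves the theorem. The last assertion follows from Lemma 2.6(a). ∎

Without constraints the normal vectors vanish, and neither monotonicity nor the particular algorithm matters.

**Theorem 3.9** Let $E$ be 2-uniformly convex, uniformly smooth and not Hilbertian. Let $F:E\to E^*$ be any Lipschitz map, $K\subseteq E$ a nonempty compact set, $\{r_n\}$ a rate and $\{B_n\}$ any positive sequence. Call $\{u_n\}$ *admissible* if

$$Ju_n=Ju_1-\sum_{i<n}c_{ni}Fu_i\qquad\text{with }|c_{ni}|\le B_n.$$

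(a) For $u_1$ outside a Haar null set, every admissible sequence starting at $u_1$ satisfies $\operatorname{dist}(u_n,K)/r_n\to\infty$.

(b) For $u_1$ outside a meagre set, no admissible sequence starting at $u_1$ satisfies $\operatorname{dist}(u_n,K)=O(r_n)$.

**Proof:** Let $T_n$ be the compact box of allowed coefficients $(c_{li})_{i<l\le n}$. By induction, $u_i$ is a regular function of $u_1$ and these coefficients. So $\Phi_n=\sum_{i<n}c_{ni}Fu_i$ is an $F$-combination.

Define $d_n$ using the unit ball of $E$ and the compact set $JK$. Every admissible sequence satisfies $d_n(u_1)\le\operatorname{dist}(Ju_n,JK)$. By (2.3), for large $n$ the inequality $\operatorname{dist}(u_n,K)\le\sqrt{r_n}$ implies $d_n(u_1)\le\hat r_n$. Now apply Lemma 3.7. ∎

For $C=E$, the sequence $x_1,y_1,x_2,y_2,\dots$ of (1.2) or (1.3) is admissible whenever the steps obey prescribed bounds. The steps may be chosen with full knowledge of $F$ and $x_1$. The theorem also covers reflected steps and inertial terms $\gamma_n(Jx_n-Jx_{n-1})$, with $x_0=x_1$ and prescribed bounds on the parameters.

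We now turn to the converse.

**Lemma 3.10** Let Assumptions 3.1–3.3 hold. Suppose that $\Gamma$ is a singleton, or that $C=E$ and $\Gamma$ is a closed subspace. Suppose also that, for each $\epsilon>0$,

$$\inf\{\langle Fy,y-x^*\rangle:x^*\in\Gamma,\ y\in C,\ \operatorname{dist}(y,\Gamma)\ge\epsilon\}>0. \tag{3.13}$$

Then there is a rate $\{r_n\}$ such that $\|x_n-\Pi_\Gamma x_1\|=O(r_n)$ for every $x_1\in E$.

**Proof:** Let $x^*=\Pi_\Gamma x_1$. In the subspace case, pseudomonotonicity gives $\langle Fx,x-w\rangle\ge0$ for all $x\in E$ and $w\in\Gamma$. Hence

$$F(E)\subseteq\Gamma^\perp. \tag{3.14}$$

In that case $\nu_n=0$ and $Jx_1-Jx^*\in\Gamma^\perp$, so (3.2) gives $Jx_n-Jx^*\in\Gamma^\perp$. In both cases, therefore,

$$\phi_n\le2\langle Jx_n-Jx^*,x_n-x^*\rangle\le2(\|x_n\|+\|x^*\|)\operatorname{dist}(x_n,\Gamma).$$

Let $A_M$ be the set of $x_1$ for which $\|x^*\|\le M$, $\sup_n\|x_n\|\le M$, and $e_n=0$ for $n\ge M$. By Lemma 3.5, the sets $A_1,A_2,\dots$ cover $E$.

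Let $x_1\in A_M$ and $n\ge M$. If $\phi_n\ge\epsilon$, then either $\|x_n-y_n\|$ or $\operatorname{dist}(y_n,\Gamma)$ is at least $\epsilon/(8M)$. By (3.3), (3.5) and (3.13), there is $\delta>0$, independent of $x_1\in A_M$ and of $n$, such that

$$\phi_{n+1}\le\phi_n+4M^2\alpha_n-\delta\,1_{\{\phi_n\ge\epsilon\}}.$$

From some index on, $4M^2\alpha_n\le\min\{\delta/2,\epsilon\}$. Since $\phi_n\le4M^2$, the sequence $\phi_n$ falls below $\epsilon$ within $8M^2/\delta+1$ further steps and then stays below $2\epsilon$.

Thus $r_n^{(M)}=\sup_{x_1\in A_M}\|x_n-x^*\|\le2M$ tends to $0$, where $\sup\emptyset=0$. We take $r_n=1/n+\sum_M2^{-M}r_n^{(M)}$. ∎

We say that $F$ *admits a rate* on $C$ if Assumptions 3.2 and 3.3 hold and, for some rate $\{r_n\}$, Algorithm 3.4 satisfies $\|x_n-\Pi_\Gamma x_1\|=O(r_n)$ on a nonmeagre set of starting points.

**Theorem 3.11** Let Assumption 3.1 hold, and let $1<p<2$.

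(a) Let $x^*$ be an interior point of $C$. Some $F$ with $\Gamma=\{x^*\}$ admits a rate if and only if $E$ is Hilbertian.

(b) Let $C=E$ and let $Z$ be a closed subspace. Some $F$ with $\Gamma=Z$ admits a rate if and only if $E/Z$ is Hilbertian.

(c) Let $E=L^p[0,1]$, $C=\{x:a\le x\le b\}$ with $a,b\in E$, and $x^*\in C$. Some $F$ with $\Gamma=\{x^*\}$ admits a rate if and only if $x^*$ is bang-bang, that is, $x^*(t)\in\{a(t),b(t)\}$ almost everywhere.

(d) Let $E=L^p[0,1]$ or $\ell^p$, and $C=\{x:x\ge a\}$ with $a\in E$. No $F$ with compact $\Gamma$ admits a rate.

When the condition in (a), (b) or (c) holds, $F$ can be chosen affine and monotone, with one rate valid for all starting points.

**Proof:** *Sufficiency.* We verify (3.13) and apply Lemma 3.10.

In (a), take an isomorphism $A$ of $E$ onto a Hilbert space and let $Fx=A^*A(x-x^*)$. In (b), take a bounded linear map $A$ onto a Hilbert space with kernel $Z$, and let $F=A^*A$. In both cases $\Gamma$ is the required set, and $\langle Fy,y-x^*\rangle$ dominates a positive multiple of $\operatorname{dist}(y,\Gamma)^2$.

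In (c), let $F$ be the constant operator whose value is the function equal to $1$ on $\{x^*=a\}$ and to $-1$ elsewhere. Then $\langle Fy,y-x^*\rangle=\|y-x^*\|_{L^1}$ for $y\in C$, so $\Gamma=\{x^*\}$. On $C$, convergence in $L^1$ implies convergence in $L^p$, by dominated convergence. This gives (3.13).

*Necessity.* Parts (a) and (d) follow from Theorem 3.8 and Lemma 2.6(a), (c). If $x^*$ in (c) is not bang-bang, then $h=\min\{x^*-a,b-x^*\}\neq0$, and we use Theorem 3.8 with Lemma 2.6(b).

For (b), suppose that $E_0=E/Z$ is not Hilbertian, and identify $E_0^*$ with $Z^\perp$. The proof of (3.14) used only pseudomonotonicity, so $F$ maps $E$ into $E_0^*$. With $\Phi_n$ as in (3.11), define the continuous functions

$$\Delta_n(\xi)=\inf_{t\in T_n}\|\xi-J\Pi_ZJ^{-1}\xi-\Phi_n(J^{-1}\xi,t)\|,\qquad\xi\in E^*.$$

If $\|x_n-\Pi_Zx_1\|=O(r_n)$, then by (3.2) and (2.3) the point $Jx_1$ lies in one of the closed sets

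$$Q_N=\{\xi:\Delta_n(\xi)\le\hat r_{n+1}\ \ \forall n\ge N\}.$$

Since $J$ is a homeomorphism, it suffices to show that each $Q_N$ has empty interior.

Suppose that $\xi_0$ is an interior point of $Q_N$, and put $\zeta=J\Pi_ZJ^{-1}\xi_0-\xi_0$. By Lemma 2.1(c), $\zeta\in Z^\perp$ and $\Pi_ZJ^{-1}$ is constant on $\xi_0+Z^\perp$. So, for $v\in E_0$,

$$\Delta_n(\xi_0+J_0v)=\inf_{t\in T_n}\big\|J_0v-\zeta-\Phi_n\big(J^{-1}(\xi_0+J_0v),t\big)\big\|.$$

This is a function $d_n(v)$ as in Lemma 3.7, with $K=\{\zeta\}$ and $D$ the unit ball of $E_0$. It is at most $\hat r_{n+1}$ for all $n\ge N$ and all $v$ near $0$. This contradicts Lemma 3.7(b). ∎

Our last result measures the same loss in finite dimensions.

**Theorem 3.12** Let $C=E=\ell^p_d$ with $1<p<2$, and put $\mu=1/(p-1)$ and $\sigma=d^{1-2/p}$. Let $F:E\to E^*$ be any $L$-Lipschitz map, let $x^*\in E$, and run (1.2) with $0<\tau\le1/(2\mu L)$. Then, for Lebesgue almost every $x_1$,

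$$\liminf_{n\to\infty}\|x_n-x^*\|^{1/n}\ge e^{-7\mu\sigma}.$$

On the other hand, for the monotone 1-Lipschitz operator $Fx=x$ and $\tau=1/(2\mu)$, every orbit satisfies $\|x_{n+1}\|\le e^{-3\sigma/(16\mu)}\|x_n\|$.

**Proof:** Let $q=p/(p-1)$, so that $q-1=\mu$ and $d^{2/q}=\sigma d$. Off the coordinate hyperplanes, $J^{-1}$ is a diffeomorphism. With $u=\xi/\|\xi\|_q$, its derivative at $\xi$ is

$$(q-1)\operatorname{diag}(|u_i|^{q-2})-(q-2)\,J^{-1}u\otimes J^{-1}u.$$

Hölder's inequality gives $\sum|u_i|^{q-2}\le d^{2/q}$. So this operator from $\ell^q_d$ to $\ell^p_d$ has nuclear norm at most $2\mu\sigma d$.

The map $A=\tau FJ^{-1}$ is $\frac12$-Lipschitz. By Rademacher's theorem and the chain rule, its derivative has nuclear norm at most $\sigma d$ almost everywhere. The iteration reads $Jx_{n+1}=Q(Jx_n)$, where $Q=I-A\circ(I-A)$. Both $I-A$ and $Q$ are bi-Lipschitz.

Almost everywhere, $Q'=I-P$, where $\|P\|\le3/4$ and $P$ has nuclear norm at most $\frac32\sigma d$. Hence $|\operatorname{tr}P^j|\le\frac32\sigma d\,(3/4)^{j-1}$, and

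$$\log\det Q'=-\sum_{j\ge1}\frac{\operatorname{tr}P^j}{j}\ge-6\sigma d.$$

By the change of variables formula, the set $\{\xi:\|Q^n\xi-Jx^*\|\le e^{-7\sigma n}\}$ has volume $O(e^{-\sigma dn})$. The Borel–Cantelli lemma gives $\|Jx_{n+1}-Jx^*\|>e^{-7\sigma n}$ for all large $n$, for almost every $Jx_1$. The Lipschitz map $J^{-1}$ takes null sets to null sets, and $J$ is Hölder continuous of order $1/\mu$ on bounded sets. This proves the lower bound.

For $Fx=x$ we have $\langle Fy,y\rangle=\|y\|_2^2\ge\sigma\|y\|^2$. Inequality (3.3), with $x^*=0$ and $2k^2=\mu$, gives

$$\|x_{n+1}\|^2\le\|x_n\|^2-\frac{3}{4\mu}\|x_n-y_n\|^2-\frac\sigma\mu\|y_n\|^2\le\Big(1-\frac{3\sigma}{8\mu}\Big)\|x_n\|^2.$$

This proves the upper bound. ∎

**Remark 3.13** The operator $F=0$ with $C=E$ shows that Theorem 3.8 needs some restriction on $\Gamma$. For $F=J$, $C=E$ and $0<\tau<1$, method (1.2) gives $x_{n+1}=(1-\tau+\tau^2)x_n$. So in Theorem 3.9, Lipschitz continuity cannot be weakened to uniform continuity on bounded sets. Since $J$ is Lipschitz on $L^p$ for $p>2$, 2-uniform convexity cannot be weakened to uniform convexity either. Our results do not exclude rates for residuals or gap functions, or rates from special starting points, and they do not cover hybrid projection methods.
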